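\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Or}{\mathrm{O}(r)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\textbf{Rotational Ambiguity Can Persist in\\ Sparse Bilinear Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
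In this paper, we determine how much of the ambiguity of a rank-$r$ bilinear model can survive an elastic net penalty on both factors. Removing this ambiguity is one of the stated purposes of sparse bilinear logistic regression. For all positive regularization parameters and all large $r$, we construct a nonempty open set of data sets, of suitable dimensions, on which the global minimizers contain a manifold of dimension $r^2/2-O(r^{3/2})$ and differ in their number of zeros. The manifold consists of all small rotations of a subspace of $\R^r$ of codimension $O(\sqrt r)$. When the $\ell_1$ weights are small enough relative to the ridge weights, the codimension is $(1+o(1))\sqrt{2r}$. We prove that this codimension and the leading term $r^2/2$ are optimal among minimizers that share a weight matrix of rank $r$ and an intercept. We also show that the least possible number of zeros in the factors of a rank-$r$ minimizer is $\Theta(r)$, although the rotations have $r(r-1)/2$ degrees of freedom.
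\end{abstract}

\section{Introduction}

Rotational ambiguity is an old difficulty in factor analysis~\cite{anderson1956}, and it returns whenever a weight matrix is learned as a product $UV^\top$. The loss sees only the product, while the user wants to interpret the $r$ columns of each factor. In bilinear logistic regression for neural data~\cite{dyrholm2007}, for example, these columns are read as spatial and temporal patterns.

Shi, Xu and Baraniuk~\cite{shi2014} placed an elastic net penalty on each factor. The first of their three reasons for doing so is that sparsity overcomes the ambiguity \cite[Sections 2.3.2 and 7.1]{shi2014}. They give no proof, but the claim is plausible. The ridge terms reduce the ambiguity from invertible to orthogonal matrices, and the only orthogonal matrices that preserve the $\ell_1$ norm are the signed permutations. Ties may occur for special data, but one expects a small perturbation to break them, as it does for the lasso~\cite{tibshirani2013}. One also expects the penalty to use up the $r(r-1)/2$ rotational degrees of freedom by creating about as many zeros.

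In this paper, we show that both expectations can fail, and we measure by how much. Throughout, all four regularization parameters are positive. We make three contributions.

First, we construct open sets of data on which a subspace of $\R^r$ of dimension $r-O(\sqrt r)$ can be rotated, in every direction and through small angles, without leaving the set of global minimizers. If the $\ell_1$ weights are small enough relative to the ridge weights, the dimension is $r-\sqrt{2r}-O(r^{1/4})$ (Theorem~\ref{thm:main}).

Second, we prove matching limits for arbitrary data. At a local minimizer with $r$ nonzero columns, such a subspace has dimension at most $\max\{2,\,r-\sqrt{2r}+\frac12\}$ (Theorem~\ref{thm:free}). The global minimizers with a given intercept and a given weight matrix of rank $r$ form a set of dimension at most $r(r+1)/2$, even when nonorthogonal transformations are allowed (Theorem~\ref{thm:dim}).

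Third, we show that the factors of a rank-$r$ local minimizer have at least $r-1$ zeros, and that on an open set of data all global minimizers have rank $r$ and at most $6r$ zeros (Theorems~\ref{thm:few} and~\ref{thm:zeros}).

These are worst-case results, and the dimensions of the data are part of the construction. They rule out a general uniqueness theorem for almost all data. They do not say that ambiguity is likely in a given application.

\section{Ambiguity in sparse bilinear logistic regression}

\subsection{Problem Definition}

The data are matrices $X_1,\dots,X_n\in\R^{s\times t}$ with labels $y_i\in\{-1,+1\}$. Put $\varphi(z)=\log(1+e^{-z})$ and
\[
\ell(W,b)=\frac1n\sum_{i=1}^n\varphi\big(y_i(\langle X_i,W\rangle+b)\big).
\]
The model of~\cite{shi2014} minimizes
\begin{equation}\label{eq:model}
F(U,V,b)=\ell(UV^\top,b)+\mu_1\|U\|_1+\frac{\mu_2}2\|U\|^2+\nu_1\|V\|_1+\frac{\nu_2}2\|V\|^2
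\end{equation}
over $U\in\R^{s\times r}$, $V\in\R^{t\times r}$ and $b\in\R$. Here $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|$ is the Euclidean or Frobenius norm. The \emph{rank} of $(U,V,b)$ is that of $UV^\top$. An \emph{open set of data} is a nonempty open subset of $(\R^{s\times t})^n$, with the labels held fixed.

\begin{assumption}
The parameters $\mu_1,\mu_2,\nu_1,\nu_2$ are positive.
\end{assumption}

If both labels occur, then $F$ is coercive and has a minimizer. After rescaling $U$, $V$ and the $X_i$ by constants, the penalty becomes
\begin{equation}\label{eq:pen}
\Phi(U,V)=\alpha\|U\|_1+\beta\|V\|_1+\tfrac12\|U\|^2+\tfrac12\|V\|^2,
\qquad \alpha=\frac{\mu_1}{\sqrt{\mu_2}},\quad\beta=\frac{\nu_1}{\sqrt{\nu_2}}.
\end{equation}
We use this form in all proofs. Transposing the data if necessary, we take $\alpha\ge\beta$.

We write $\one$ for the all-ones vector, and $Z_-$ for the entrywise negative part of $Z$, so that
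\begin{equation}\label{eq:neg}
\|Z\|_1=\one^\top Z\one+2\|Z_-\|_1 .
\end{equation}
For a subspace $E\subseteq\R^r$, the group of orthogonal matrices that fix $E$ pointwise is $\cG(E)\subseteq\Or$.

\subsection{Prior Art}

\subsubsection{Uniqueness for Generic Data}

In a linear model the elastic net penalty is strictly convex~\cite{zou2005}. Even the pure $\ell_1$ penalty gives a unique solution for almost every design, including under the logistic loss~\cite{tibshirani2013}. For a nonconvex semialgebraic objective, almost every linear perturbation has only finitely many critical points~\cite{dil2016}. An argument of that kind does not apply to \eqref{eq:model}, because a change of data perturbs $F$ only by a function of $(UV^\top,b)$.

\subsubsection{Identification through Sparsity}

A prescribed triangular pattern of $r(r-1)/2$ zeros is a classical way to fix a rotation~\cite{anderson1956}. Criteria of $\ell_1$ type recover factors that have perfect simple structure~\cite{jennrich2004} or are sparse and random~\cite{gribonval2010,spielman2012}. Zheng, Riccietti and Gribonval~\cite{zheng2021} study identifiability under support constraints on both factors. These works assume that a suitably sparse factorization exists. For factorizations with column-norm penalties, Bach, Mairal and Ponce~\cite{bach2008} note that recovering the factors from their product is a problem that may have several local minima. We know of no earlier example in which \eqref{eq:model} has a continuum of global minimizers for an open set of data.

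\subsubsection{Rigidity of Nonnegative Factorizations}

The closest work in technique concerns nonnegative factorizations. Krone and Kubjas~\cite{krone2021} study their local uniqueness through rigidity theory, and show that infinitesimal rigidity requires order $r^2$ zeros. Our example with $O(r)$ zeros is instead rigid at second order, in the manner of prestress stability~\cite{connelly1996}. Bomze, Schachinger and Ullrich~\cite{bomze2015} show that the largest cp-rank of an $N\times N$ matrix is $N^2/2+O(N^{3/2})$. The product construction in Lemma~\ref{lem:words} is in the spirit of theirs and has the same asymptotics. The rescaling of columns in Theorem~\ref{thm:free} adapts the Carath\'eodory argument that bounds the cp-rank.

\subsection{Our New Mechanism}

\subsubsection{Free Subspaces}

\begin{definition}[Free Subspace]
A subspace $H\subseteq\R^r$ is free at $(U,V,b)$ if $F(UQ,VQ,b)=F(U,V,b)$ for all $Q\in\cG(H^\perp)$ sufficiently close to $I$.
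\end{definition}

Without the $\ell_1$ terms, all of $\R^r$ would be free. At a global minimizer of rank $r$, the map $Q\mapsto(UQ,VQ,b)$ is an embedding. A free subspace of dimension $k$ then gives a manifold of global minimizers of dimension $k(k-1)/2$.

\subsubsection{Why Can Rotations Survive?}

On the positive orthant the $\ell_1$ norm is linear, and a linear function is preserved by many rotations.

\begin{lemma}\label{lem:mech}
Suppose that all but $h$ of the $s+t$ rows of $U$ and $V$ are entrywise positive. Let $E'$ be the span of $\one$ and the $h$ exceptional rows. Then $F(UQ,VQ,b)=F(U,V,b)$ for every $Q\in\cG(E')$ that keeps the other rows nonnegative. In particular, $(E')^\perp$ is free, and its dimension is at least $r-h-1$.
\end{lemma}
\begin{proof}
The product, the Frobenius norms and the exceptional rows do not change. Any other row $z^\top$ satisfies $\|z^\top Q\|_1=z^\top Q\one=z^\top\one=\|z\|_1$.
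\end{proof}

The difficulty is to make such a point a global minimizer. The $\ell_1$ norm of a positive row is a strictly concave function of the angle of a small rotation in a coordinate plane. A few exceptional rows must therefore block every direction of descent, and they must continue to do so when the data move.

\section{Construction of the Data}

The construction has three steps. We build a nonnegative matrix that resists any rotation that moves $\one$. We attach a small multiple of it to a positive matrix close to the identity. We then choose data that make the resulting factors optimal.

\subsection{Anchors}

\begin{definition}[Anchor]\label{def:anchor}
Let $B\in\R^{N\times r}$ be nonnegative with equal column sums, and let $E\subseteq\R^r$ be a subspace containing $\one$ and the rows of $B$. Put $\omega(Q)=\|(BQ)_-\|_1$. We call $(B,E)$ an anchor if there is a constant $C$ such that, for all $Q\in\Or$ near $I$,
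\begin{enumerate}
\item[(i)] $\|Q^\top\one-\one\|\le C\omega(Q)$;
\item[(ii)] $\omega(Q)=0$ implies $Q\in\cG(E)$.
\end{enumerate}
\end{definition}

Our first anchor has few rows. Let $N(r)$ be the least value of $pq$ over integers $p,q\ge2$ with
\begin{equation}\label{eq:pq}
r\le 1+p(q-1)+\binom p2(q-1)^2 .
\end{equation}
The choice $p=q=\lceil(2r)^{1/4}\rceil+1$ gives
\begin{equation}\label{eq:Nr}
N(r)\le\big((2r)^{1/4}+2\big)^2=\sqrt{2r}+O(r^{1/4}).
\end{equation}

\begin{lemma}\label{lem:words}
There is an anchor with $N(r)$ rows.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:pq} counts the words in $\{0,\dots,q-1\}^p$ with at most two nonzero letters. Choose $r$ of these words. Index the rows of $B$ by pairs $(i,x)$ of a position and a letter. Set $B_{(i,x),j}=1$ if word $j$ has letter $x$ in position $i$, and $0$ otherwise. Each column sums to $p$. The $q$ rows of one position are mutually orthogonal and sum to $\one^\top$. Let $E$ be the row space of $B$.

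If $z_j$ denotes column $j$, the matrices $z_jz_j^\top$ are linearly independent. Indeed, a word with nonzero letters $x,x'$ in positions $i\ne i'$ is the only one that contributes to the entry $((i,x),(i',x'))$. Once these words are removed from a linear relation, diagonal entries isolate the words with one nonzero letter. Only the zero word can remain.

Let $Z=BQ$ and $\sigma=Q^\top\one$. Let $Z^\circ$ agree with $Z$ outside the support of $B$ and vanish on it, and put $\zeta=\|Z^\circ\|_1$. The rows of one position remain orthogonal in $Z$, so
\[
\sum_{i,j}\ \sum_{x<x'}Z_{(i,x),j}Z_{(i,x'),j}=0 .
\]
For each $(i,j)$, one of the entries $Z_{(i,x),j}$ equals $1+O(\|Q-I\|)$. The others belong to $Z^\circ$ and are $O(\|Q-I\|)$. Hence $\one^\top Z^\circ\one=O(\|Q-I\|\zeta)$, and \eqref{eq:neg} gives $\zeta\le4\omega(Q)$ for $Q$ near $I$.

The rows of one position of $Z$ sum to $\sigma^\top$, so $\|Z-B\diag(\sigma)\|_1\le2\zeta$. Since $ZZ^\top=BB^\top$,
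\[
\sum_j(\sigma_j^2-1)z_jz_j^\top=O(\zeta).
\]
As $\sigma$ is near $\one$, linear independence gives $\|\sigma-\one\|=O(\zeta)$, which proves (i). If $\omega(Q)=0$, then $\zeta=0$ and $\sigma=\one$. Thus $BQ=B$, which proves (ii).
\end{proof}

Our second anchor has few zeros and blocks every rotation.

\begin{lemma}\label{lem:parabola}
There is an anchor with $E=\R^r$ that has $3r+1$ rows and exactly $3r$ zeros.
\end{lemma}
\begin{proof}
For each $l\in\{1,\dots,r\}$ take three rows whose $l$th entry is zero and whose $j$th entries, for $j\ne l$, are the positive numbers
\[
(j-l)^2+\tfrac12(j-l),\qquad (j-l)^2-\tfrac12(j-l),\qquad (j-l)^2-\tfrac12 .
\]
Append one positive row that makes the column sums equal. For $Q\in\Or$ define
\[
\sigma_l=\sum_jQ_{jl},\quad h_l=\sum_j(j-l)Q_{jl},\quad g_l=\sum_j(j-l)^2Q_{jl},\quad \pi_l=1-Q_{ll}\ge0 .
\]
The entries of $BQ$ at the zeros of $B$ are
\begin{equation}\label{eq:xi}
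\xi_l^\pm=g_l\pm\tfrac12h_l,\qquad \xi_l^0=g_l-\tfrac12(\sigma_l-1)-\tfrac12\pi_l .
\end{equation}
Let $Y\in\R^{3\times r}$ have columns $(1,j,j^2)^\top$, and put $\Delta=Y(Q-I)$. Every symmetric $M$ satisfies
\begin{equation}\label{eq:trace}
\tr\big(M(Q-I)\big)=-\tfrac12\tr\big((Q-I)^\top M(Q-I)\big).
\end{equation}
Both $((j-l)^2)_{j,l}$ and $\one\one^\top$ have the form $Y^\top AY$ with $A$ fixed. So \eqref{eq:trace} shows that $\sum_lg_l$ and $\sum_l(\sigma_l-1)$ are $O(\|\Delta\|^2)$. Summing \eqref{eq:xi} and using \eqref{eq:neg}, we obtain
\begin{equation}\label{eq:stress}
\|\xi\|_1+\tfrac12\sum_l\pi_l\le2\omega(Q)+O(\|\Delta\|^2).
\end{equation}
Column $l$ of $\Delta$ is a linear function of $(\sigma_l-1,h_l,g_l)$, and hence of $(\xi_l^+,\xi_l^-,\xi_l^0,\pi_l)$. Thus $\|\Delta\|=O(\omega(Q)+\|\Delta\|^2)$, and $\|\Delta\|=O(\omega(Q))$ near $I$. The first row of $\Delta$ gives (i). If $\omega(Q)=0$, then $\Delta=0$, and \eqref{eq:stress} forces $Q_{ll}=1$ for all $l$. Hence $Q=I$.
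\end{proof}

\subsection{Target Factors}

Fix an anchor $(B,E)$ with $N$ rows and column sums $\kappa$. For small $\varepsilon>0$ let $D=I+\varepsilon^2\one\one^\top$. We use two designs:
\begin{subequations}
\begin{align}
\text{two-sided:}\quad&U_0=\begin{pmatrix}D\\ \varepsilon B\end{pmatrix},\qquad V_0=\begin{pmatrix}\tau\otimes D\\ \varepsilon B\end{pmatrix};\label{eq:two}\\
\text{one-sided:}\quad&U_0=\begin{pmatrix}D\\ \varepsilon B\end{pmatrix},\qquad V_0=(U_0^\top U_0)^{1/2}.\label{eq:one}
\end{align}
\end{subequations}
In \eqref{eq:two}, $\tau\in\R^L$ is a positive unit vector that balances the weighted column sums:
\begin{equation}\label{eq:mass}
\alpha\one^\top U_0=\beta\one^\top V_0=m\one^\top,\qquad m=\alpha(1+r\varepsilon^2+\kappa\varepsilon).
\end{equation}
If $\alpha=\beta$, take $L=1$ and $\tau=1$. Otherwise take $L=\lfloor\alpha^2/\beta^2\rfloor+1$. The required value of $\|\tau\|_1$ is then $\alpha/\beta+O(\varepsilon)\in(1,\sqrt L)$, so $\tau$ exists. We use \eqref{eq:one} only when $\alpha\le1$. In that design
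\[
V_0=I+\varepsilon^2\big(\one\one^\top+\tfrac12B^\top B\big)+O(\varepsilon^4).
\]

The rows occupied by $\varepsilon B$ are the \emph{anchor rows}. There are $2N$ of them in \eqref{eq:two} and $N$ in \eqref{eq:one}. For small $\varepsilon$, all other rows are positive. Both designs satisfy $U_0^\top U_0=V_0^\top V_0\succeq I$.

Choose $a_0\in(0,1]$ such that $\Phi(a_0U_0,a_0V_0)\le\frac14$ for all small $\varepsilon$. In the one-sided design we choose it to work for all $\beta\le\alpha\le1$. Put $a_1=a_0/3$, $W_0=U_0V_0^\top$ and
\[
\cK=\{(aU_0Q,aV_0Q):\ a_1\le a\le1,\ Q\in\cG(E)\}.
\]

Since $W_0$ has rank $r$, polar decomposition shows that the factorizations of $a^2W_0$ with $r$ columns are
\begin{equation}\label{eq:polar}
(U,V)=(aU_0e^{S}Q,\ aV_0e^{-S}Q),\qquad S=S^\top,\quad Q\in\Or .
\end{equation}
Their ridge penalty is
\begin{equation}\label{eq:ridge}
\tfrac12\|U\|^2+\tfrac12\|V\|^2=a^2\|U_0\|^2+2a^2\|U_0\sinh S\|^2\ge a^2\|U_0\|^2+2a^2\|S\|^2 .
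\end{equation}

Let $d(Q)$ be the distance from $Q\in\Or$ to the signed permutations. If $\|Q-I\|\le\frac12$, then $\|Q-I\|^2=2\sum_l(1-Q_{ll})$ gives
\begin{equation}\label{eq:local}
\|Q\|_1-r=\|Q-I\|_1-\|Q-I\|^2\ge\tfrac12\|Q-I\|.
\end{equation}
Moreover, $\|Q\|_1>r$ unless $Q$ is a signed permutation. By compactness there is $c_0>0$ with
\begin{equation}\label{eq:sharp}
\|Q\|_1-r\ge c_0\,d(Q)\qquad\text{for all }Q\in\Or .
\end{equation}

In the next two proofs, the positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon$ or on $a\in[a_1,1]$.

\begin{lemma}\label{lem:two}
In the two-sided design, let $\varepsilon$ be small enough. For every $a\in[a_1,1]$, each minimizer of $\Phi$ subject to $UV^\top=a^2W_0$ lies in $\cK$, up to a signed permutation of the columns.
\end{lemma}
\begin{proof}
Write the minimizer as in \eqref{eq:polar}, and put
\[
G_\pm=e^{\pm S}Q,\qquad K=\tfrac12(G_++G_-)=(\cosh S)Q,\qquad
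\Lambda(S,Q)=\alpha\|U_0G_+\|_1+\beta\|V_0G_-\|_1 .
\]
Comparison with $(S,Q)=(0,I)$ and \eqref{eq:ridge} give
\begin{equation}\label{eq:compare}
2a\|S\|^2+\Lambda(S,Q)-\Lambda(0,I)\le0 .
\end{equation}
In particular, $\|S\|\le C$.

\textbf{Step 1: localization.} We have $\Lambda=\alpha(\|G_+\|_1+\|G_-\|_1)+\varepsilon\psi+O(\varepsilon^2)$, where
\[
\psi=\varepsilon^{-1}(\beta\|\tau\|_1-\alpha)\|G_-\|_1+\alpha\|BG_+\|_1+\beta\|BG_-\|_1 .
\]
For bounded $S$, the function $\psi$ is Lipschitz in $(S,Q)$, uniformly in $\varepsilon$. It is invariant under signed permutations of the columns of $Q$. Hence \eqref{eq:compare} implies
\[
2a\|S\|^2+2\alpha(\|K\|_1-r)\le C\varepsilon\big(\|S\|+d(Q)\big)+C\varepsilon^2 .
\]
Every column of $K$ has Euclidean norm at least one, so $\|K\|_1-r\ge0$. By \eqref{eq:sharp}, also $c_0d(Q)\le\|K\|_1-r+C\|S\|^2$. The left side above is therefore at least $c(\|S\|^2+d(Q))$. It follows that $\|S\|=O(\varepsilon)$ and $d(Q)=O(\varepsilon^2)$. After a signed permutation, $Q=I+O(\varepsilon^2)$.

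\textbf{Step 2: exact form.} By \eqref{eq:neg}, \eqref{eq:mass} and $\alpha\ge\beta$,
\begin{align*}
\Lambda(S,Q)-\Lambda(0,I)&\ge2m(\one^\top K\one-r)+2\beta\varepsilon\big(\|(BG_+)_-\|_1+\|(BG_-)_-\|_1\big)\\
&\ge2m(\one^\top K\one-r)+4\beta\varepsilon\|(BK)_-\|_1 .
\end{align*}
Here $\|(BK)_-\|_1\ge\omega(Q)-C\|S\|^2$. Since $\cosh S-I\succeq0$,
\begin{align*}
\one^\top K\one-r&=\one^\top(Q-I)\one+\one^\top(\cosh S-I)\one+\one^\top(\cosh S-I)(Q-I)\one\\
&\ge-\tfrac12\|Q^\top\one-\one\|^2-C\varepsilon^2\|S\|^2 .
\end{align*}
Step 1 and Definition~\ref{def:anchor}(i) give $\|Q^\top\one-\one\|^2\le C\varepsilon^2\omega(Q)$. Substituting into \eqref{eq:compare}, we obtain
\[
(2a_1-C\varepsilon)\|S\|^2+(4\beta\varepsilon-C\varepsilon^2)\,\omega(Q)\le0 .
\]
For small $\varepsilon$ this forces $S=0$ and $\omega(Q)=0$. By Definition~\ref{def:anchor}(ii), $Q\in\cG(E)$.
\end{proof}

\begin{lemma}\label{lem:one}
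In the one-sided design, fix $\varepsilon$ small enough, depending only on the anchor. For every $\delta>0$ there is $\alpha_0\in(0,1]$ with the following property. If $\beta\le\alpha\le\alpha_0$ and $a\in[a_1,1]$, then each minimizer of $\Phi$ subject to $UV^\top=a^2W_0$ lies within $\delta/2$ of $\cK$, up to a signed permutation.
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, let $Q$ minimize $f_\theta(Q)=\|U_0Q\|_1+\theta\|V_0Q\|_1$ over $\Or$. Uniformly in $\theta$,
\[
f_\theta(Q)=(1+\theta)\|Q\|_1+\varepsilon\|BQ\|_1+O(\varepsilon^2).
\]
Thus \eqref{eq:sharp} gives $c_0d(Q)\le C\varepsilon d(Q)+C\varepsilon^2$, and we may assume $Q=I+O(\varepsilon^2)$. The vector $w=U_0^\top\one+\theta V_0^\top\one$ is within $O(\varepsilon^2)$ of a bounded multiple of $\one$. Also $\one^\top(Q\one-\one)=-\frac12\|Q\one-\one\|^2$ and $\|Q\one-\one\|=\|Q^\top\one-\one\|$. By \eqref{eq:neg} and Definition~\ref{def:anchor}(i),
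\[
0\ge f_\theta(Q)-f_\theta(I)\ge w^\top(Q\one-\one)+2\varepsilon\omega(Q)\ge(2\varepsilon-C\varepsilon^2)\,\omega(Q).
\]
Hence $\omega(Q)=0$ and $Q\in\cG(E)$.

Now fix $\varepsilon$, and take any sequence of constrained minimizers \eqref{eq:polar} with $\alpha\to0$. Put $\theta=\beta/\alpha$. Comparison with the factorizations that have $S=0$ gives
\[
\frac{2a}{\alpha}\|S\|^2+\|U_0e^SQ\|_1+\theta\|V_0e^{-S}Q\|_1\le\min_{\Or}f_\theta .
\]
So $S\to0$. Along any subsequence on which $(a,\theta,Q)$ converges, the limit of $Q$ minimizes the limiting $f_\theta$. Every limit point of the factors thus lies in $\cK$ up to a signed permutation, which proves the lemma.
\end{proof}

\subsection{Selection of the Samples}

Fix a small $\varepsilon$. For $\delta>0$, let $\cN$ be the closed $2\delta$-neighborhood of $\{(aU_0,aV_0):a_1\le a\le1\}$. Fix $\delta\le\varepsilon^2$ so small that every pair in $\cN$ has rank $r$ and is positive wherever $(U_0,V_0)$ is positive. In the one-sided design, assume from now on that $\alpha\le\alpha_0$. In that design $\varepsilon$, $\delta$ and $\alpha_0$ depend only on the anchor.

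Let $X_0$ be the multiple of $W_0$ with $\langle X_0,W_0\rangle=2/a_0^2$. Given $T>0$ and an orthonormal basis $A_1,\dots,A_{st-1}$ of $W_0^\perp\subset\R^{s\times t}$, form the $n=4(st-1)$ labeled samples
\begin{equation}\label{eq:data}
\big(y(X_0\pm TA_i),\ y\big),\qquad y\in\{-1,+1\},\quad 1\le i\le st-1 .
\end{equation}
Let $\cO_T$ consist of all data sets obtained from \eqref{eq:data}, for some choice of basis, by moving each matrix by less than $1/T$. This is an open set of data.

\begin{lemma}\label{lem:data}
If $T$ is large enough, then for every data set in $\cO_T$ the factors of every global minimizer of $F$ lie within $\delta$ of $\cK$, up to a signed permutation.
\end{lemma}
\begin{proof}
Take a sequence $T\to\infty$, with arbitrary data in $\cO_T$ and arbitrary global minimizers. Their penalty is at most $F(0,0,0)=\log2$. So along a subsequence the factors converge to a pair $(U,V)$.

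For bounded $W$, moving the samples changes $\ell(W,b)$ by $O(1/T)$, uniformly in $b$. The margins of the unmoved samples are $\langle X_0,W\rangle\pm T\langle A_i,W\rangle\pm b$, with all four choices of signs. Since $\varphi$ is convex and $\varphi(z)\ge\max(0,-z)$, their loss satisfies
\[
n\,\ell(W,b)\ge T\max_i|\langle A_i,W\rangle|-|\langle X_0,W\rangle|,\qquad
\ell(W,b)\ge\varphi(\langle X_0,W\rangle).
\]
The first inequality shows that $UV^\top\in\R W_0$. The second is an equality when $W\in\R W_0$ and $b=0$. Therefore $(U,V)$ minimizes
\[
\varphi(\langle X_0,UV^\top\rangle)+\Phi(U,V)\qquad\text{subject to }UV^\top\in\R W_0 .
\]
The value at $(a_0U_0,a_0V_0)$ is at most $\varphi(2)+\frac14<\frac12$. As $\varphi$ is decreasing and $\varphi(2/9)>\frac12$, we get $UV^\top=a^2W_0$ with $a\ge a_0/3=a_1$. By \eqref{eq:ridge}, $a\le1$. The pair $(U,V)$ also minimizes $\Phi$ among the factorizations of its product. By Lemma~\ref{lem:two} or~\ref{lem:one}, it is within $\delta/2$ of $\cK$ up to a signed permutation. This holds for every limit point, and the lemma follows.
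\end{proof}

\section{Ambiguity Analysis}

We now show that free subspaces occur on an open set of data. Lemma~\ref{lem:data} does not yet give this. A perturbation of the data can push the minimizers along $\cK$ until entries outside the anchor rows vanish, and then Lemma~\ref{lem:mech} no longer applies. We use a symmetry of the data to show that this cannot happen on a dense subset of $\cO_T$.

\begin{theorem}[Persistent Ambiguity]\label{thm:main}
For every $r$ there is $c_r>0$ with the following property. Given positive $\mu_1,\mu_2,\nu_1,\nu_2$, put
\[
k=\begin{cases}
r-N(r)-1&\text{if }\mu_1^2\le c_r\mu_2\text{ and }\nu_1^2\le c_r\nu_2,\\
r-2N(r)-1&\text{otherwise,}
\end{cases}
\]
and suppose that $k\ge2$. Then there are $s,t,n$ and an open set of data on which:
\begin{enumerate}
\item some global minimizer of \eqref{eq:model} has rank $r$ and a free subspace of dimension $k$;
\item the global minimizers with the same weight matrix and intercept as this one contain a manifold of dimension $k(k-1)/2$;
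\item two global minimizers with that weight matrix and intercept have different numbers of zeros.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the anchor of Lemma~\ref{lem:words}, and let $c_r=\alpha_0^2$. Use the one-sided design in the first case and the two-sided design in the second. Fix $T$ as in Lemma~\ref{lem:data}. Let $\cT$ be the closed $\delta$-neighborhood of $\cK$. For every data set in $\cO_T$, the function $F$ attains its global minimum on $\cT\times\R$.

\textbf{Step 1: a relaxation.} Define $\widetilde F$ by replacing $|z|$ with $z$ in the $\ell_1$ terms, for every entry $z$ outside the anchor rows. Then $\widetilde F\le F$, with equality on $\cN\times\R$. Since both labels occur, $\widetilde F\to\infty$ as $|b|\to\infty$, uniformly on $\cT$ and on bounded sets of data. Thus $\widetilde F$ has minimizers on $\cT\times\R$, and their intercepts are locally bounded in the data.

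Let $\cC\subseteq\cO_T$ be the set of data for which one of these minimizers has its factors in $\cN$. By compactness and continuity, $\cC$ is relatively closed in $\cO_T$. For such a minimizer $x$,
\[
F(x)=\widetilde F(x)=\min_{\cT\times\R}\widetilde F\le\min_{\cT\times\R}F=\min F .
\]
So every data set in $\cC$ has a global minimizer of $F$ with factors in $\cN$.

\textbf{Step 2: $\cC$ has nonempty interior.} For $Q\in\cG(E)$ let $L_Q=\diag(Q,I_N)$. Let $L'_Q=\diag(I_L\otimes Q,I_N)$ in the two-sided design, and $L'_Q=Q$ in the one-sided design. Since $Q$ fixes $\one$ and the rows of $B$, it commutes with $D$ and $B^\top B$. Therefore
\begin{equation}\label{eq:commute}
L_QU_0=U_0Q,\qquad L'_QV_0=V_0Q .
\end{equation}
Let $Q$ act on factors and data by the isometries
\[
(U,V)\mapsto(L_QU,L'_QV),\qquad X_i\mapsto L_QX_i(L'_Q)^\top .
\]
The joint action preserves the margins, the Frobenius norms, the anchor rows, and the sum of the remaining entries of each factor. So it preserves $\widetilde F$. By \eqref{eq:commute}, it also preserves $\cK$ and fixes $W_0$. Hence it preserves $\cT$ and $\cO_T$.

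Each point of $\cT$ lies within $\delta$ of the image of some $(aU_0,aV_0)$ under some $Q\in\cG(E)$. Choose a sufficiently fine finite net $Q_1,\dots,Q_J$ in the compact group $\cG(E)$. Then $\cT\subseteq\bigcup_jQ_j\cdot\cN$, and invariance gives
\[
\cO_T=\bigcup_{j=1}^JQ_j\cdot\cC .
\]
A nonempty open set is not a finite union of relatively closed sets with empty interior. The sets $Q_j\cdot\cC$ are images of $\cC$ under homeomorphisms of $\cO_T$, so $\cC$ has nonempty interior. This interior is our open set of data.

\textbf{Step 3: the minimizers.} Let $(U,V,b)$ be a global minimizer with $(U,V)\in\cN$. It has rank $r$, and all its rows other than the anchor rows are positive. Lemma~\ref{lem:mech} gives assertions 1 and 2.

For assertion 3, rotate a plane inside the subspace $(E')^\perp$ of that lemma, starting at $I$ and stopping when $\|Q-I\|=\frac12$. At the end, $Q\one=\one$, \eqref{eq:neg} and \eqref{eq:local} give $2\|Q_-\|_1\ge\frac14$. So $Q$ has an entry at most $-1/(8r^2)$. The top block of $U$ is $aI+O(\varepsilon^2)$ with $a\ge a_1$. Since $\varepsilon$ was chosen small, the top block of $UQ$ has a negative entry. Consider the first moment at which an entry outside the anchor rows of either factor vanishes. By Lemma~\ref{lem:mech} the point is still a global minimizer. Its anchor rows have not changed, so it has more zeros than $(U,V,b)$.
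\end{proof}

\begin{remark}
By \eqref{eq:Nr}, $k\ge r-2\sqrt{2r}-O(r^{1/4})$ for all positive parameters, and $k\ge r-\sqrt{2r}-O(r^{1/4})$ in the first case. The ranks need not be very large. Since $N(25)\le10$, rank $25$ gives a manifold of dimension at least six for all positive parameters. Since $N(9)\le6$, rank $9$ gives a curve in the first case. When $\mu_1=\nu_1$ and $\mu_2=\nu_2$, both $s$ and $t$ are at most $r+N(r)$.
\end{remark}

\begin{theorem}[Nearly Dense Minimizers]\label{thm:few}
For every $r$ and all positive $\mu_1,\mu_2,\nu_1,\nu_2$, there are $s,t,n$ and an open set of data on which every global minimizer of \eqref{eq:model} has rank $r$ and at most $6r$ zeros in $U$ and $V$ together.
\end{theorem}
\begin{proof}
Use the anchor of Lemma~\ref{lem:parabola} in the two-sided design. Then $\cG(E)=\{I\}$, and $(U_0,V_0)$ has $6r$ zeros. By Lemma~\ref{lem:data}, for data in $\cO_T$ the factors of every global minimizer lie in $\cN$, up to a signed permutation.
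\end{proof}

\section{Optimality of the Examples}

The results of this section hold for all dimensions, all data and all positive parameters.

\begin{theorem}[Largest Free Subspace]\label{thm:free}
Let $(U,V,b)$ be a local minimizer of \eqref{eq:model} at which no column of $\binom UV$ is zero. If it has a free subspace of dimension $k\ge3$, then
\[
r\le\tfrac12(r-k)(r-k+1),\qquad\text{and hence}\qquad k\le r-\sqrt{2r}+\tfrac12 .
\]
\end{theorem}
\begin{proof}
Let $H$ be the free subspace and $E=H^\perp$. Let $P$ be the orthogonal projection onto $E$, and $P^\perp=I-P$. We first record a fact about an arbitrary $r\times r$ matrix $K$:
\begin{equation}\label{eq:fact}
\text{if $\tr(KR)$ is constant for $R\in\cG(E)$ near $I$, then }P^\perp KP^\perp=0 .
\end{equation}
To see this, rotate the plane of an orthonormal pair $x,y\in H$. The first derivative gives $x^\top Ky=y^\top Kx$, and the second gives $x^\top Kx+y^\top Ky=0$. Applying the latter to the three pairs in an orthonormal triple gives $x^\top Kx=0$ for all $x\in H$. This proves \eqref{eq:fact}.

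\textbf{Step 1: the zeros.} Put $Z=\binom{\alpha U}{\beta V}$ and $f(Q)=\|ZQ\|_1$. Then $F(UQ,VQ,b)-f(Q)$ is constant on $\Or$. So $f\ge f(I)$ on a small open neighborhood of $I$, with equality on $\cG(E)$. Among the elements of $\cG(E)$ in this neighborhood, choose $R_0$ so that $ZR_0$ has as many nonzero entries as possible, and replace $Z$ by $ZR_0$. The stated properties of $f$ persist, and the columns of $Z$ remain nonzero. In addition, $\sign(ZR)=\sign(Z)$ for all $R\in\cG(E)$ near $I$.

Let $z_i^\top$ be row $i$ of $Z$. If $Z_{ij}=0$, then \eqref{eq:fact} applies to $e_jz_i^\top$, and
\begin{equation}\label{eq:either}
z_i\in E\quad\text{or}\quad e_j\in E .
\end{equation}
Let $M=\sign(Z)^\top Z$, so that $M_{jj}=\|Ze_j\|_1>0$. Whenever $\sign(ZQ)=\sign(Z)$, we have $f(Q)=\tr(MQ)$. By \eqref{eq:fact}, the matrix $M'=MP^\perp$ satisfies $M'=PM'$.

\textbf{Step 2: a rotation that rescales the columns.} Suppose that $r>\frac12(r-k)(r-k+1)$. The symmetric matrices $Pe_je_j^\top P$ are then linearly dependent. So there is a nonzero $\Gamma=\diag(\gamma)$ with $P\Gamma P=0$. For small $\lambda$ put $D_\lambda=(I+\lambda\Gamma)^{1/2}$. Since $PD_\lambda^2P=P$, the map $D_\lambda$ is an isometry on $E$. Completing bases by Gram--Schmidt gives a smooth curve $Q_\lambda\in\Or$ with
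\[
Q_0=I,\qquad PQ_\lambda=PD_\lambda .
\]

For $R\in\cG(E)$, every zero of $Z$ is a zero of $ZRQ_\lambda$. In the first case of \eqref{eq:either}, this follows from $z_i^\top RQ_\lambda=z_i^\top D_\lambda$. In the second case, $\gamma_j=e_j^\top P\Gamma Pe_j=0$, and so $RQ_\lambda e_j=e_j$. Thus, for $R$ near $I$ and $\lambda$ near $0$,
\begin{equation}\label{eq:split}
f(RQ_\lambda)=\tr(MPD_\lambda)+\tr(M'RQ_\lambda).
\end{equation}

\textbf{Step 3: descent.} Each such $R$ is a local minimizer of $f$, so the derivative of \eqref{eq:split} at $\lambda=0$ vanishes. Let $A$ be the derivative of $Q_\lambda$ at $0$. Then $\tr(AM'R)$ does not depend on $R$, and \eqref{eq:fact} gives $P^\perp AM'=0$. As $A$ is skew and $PA=\frac12P\Gamma$, we have $AM'=APM'=-\frac12\Gamma M'$. Also $P\Gamma M'=P\Gamma PM'=0$. Together these give $\Gamma M'=0$.

It follows that $D_\lambda M'=M'$ and $Q_\lambda^\top M'=Q_\lambda^\top PM'=D_\lambda M'=M'$. Hence $Q_\lambda M'=D_\lambda M'$, and \eqref{eq:split} with $R=I$ becomes
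\[
f(Q_\lambda)=\tr(MD_\lambda)=\sum_jM_{jj}\sqrt{1+\lambda\gamma_j}.
\]
Its second derivative at $0$ is negative, which contradicts local minimality.
\end{proof}

The next bound also covers transformations that are not orthogonal.

\begin{theorem}[Dimension of the Ambiguity]\label{thm:dim}
Let $\rank W=r$ and $b\in\R$. The pairs $(U,V)$ with $UV^\top=W$ for which $(U,V,b)$ is a global minimizer of \eqref{eq:model} form a semialgebraic set of dimension at most $r(r+1)/2$.
\end{theorem}
\begin{proof}
If the set is nonempty, it consists of the minimizers of $\Phi$ subject to $UV^\top=W$, and so it is semialgebraic. Partition it into finitely many smooth manifolds, each with a constant sign pattern. The matrix $Y=-\nabla_W\ell(W,b)$ is the same at all these points. Stationarity gives
\[
YV=U+\alpha\sign(U)\ \text{ on the support of }U,\qquad
Y^\top U=V+\beta\sign(V)\ \text{ on the support of }V .
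\]
A tangent vector $(\dot U,\dot V)$ to one of the manifolds vanishes outside these supports. On them it satisfies $Y\dot V=\dot U$ and $Y^\top\dot U=\dot V$, respectively. Hence, for every $j$,
\[
\|\dot Ue_j\|^2=(\dot Ue_j)^\top Y\dot Ve_j=\|\dot Ve_j\|^2 .
\]
Since the product is fixed and has rank $r$, we can write $(\dot U,\dot V)=(UA,-VA^\top)$ for a unique $A\in\R^{r\times r}$. Thus column $j$ of $A$ vanishes if and only if row $j$ does.

Suppose that $A$ is strictly upper triangular. Its first column vanishes, hence its first row, hence its second column, and so on. So $A=0$. The tangent space therefore meets a subspace of dimension $r(r-1)/2$ trivially, and its dimension is at most $r^2-r(r-1)/2$.
\end{proof}

\begin{theorem}[Forced Zeros]\label{thm:zeros}
At every local minimizer of \eqref{eq:model}, the factors $U$ and $V$ together have at least $r-1$ zeros.
\end{theorem}
\begin{proof}
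Otherwise two columns $z,z'$ of $\binom{\alpha U}{\beta V}$ have no zeros. Rotate them through a small angle $\theta$. Their total $\ell_1$ norm becomes $(\|z\|_1+\|z'\|_1)\cos\theta+c\sin\theta$ for some $c\in\R$, and the rest of $F$ is unchanged. The second derivative at $0$ is negative, a contradiction.
\end{proof}

\section{Discussion}

We have shown that, in the worst case, the elastic net leaves $(\frac12+o(1))r^2$ of the $r^2$ dimensions of ambiguity in a rank-$r$ model, and forces only $\Theta(r)$ zeros. Each of these worst cases occurs on an open set of data.

\subsection{Interpretation of the Factors}

The ridge terms alone already reduce the ambiguity to $r(r-1)/2$ dimensions. To leading order, the $\ell_1$ terms add nothing to this worst-case guarantee. Because our examples fill open sets, they have positive probability under any data distribution with a positive density that allows their labels. Identifiability therefore needs a hypothesis beyond general position, such as the sparsity assumptions of~\cite{gribonval2010,spielman2012}.

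Every global minimizer is a fixed point of the block coordinate proximal descent method of~\cite{shi2014}. On the data of Theorem~\ref{thm:main}, two runs can thus end at the global minimum, with the same classifier, and report different sparsity patterns. This does not conflict with the convergence theorems of~\cite{shi2014}, which concern one run at a time.

\subsection{Scope and Open Questions}

The examples are perturbative. We give no lower bound on the size of the open sets or on the diameter of the families of minimizers. The construction uses the ridge terms and does not cover $\mu_2=\nu_2=0$.

The least codimension of a free subspace at a rank-$r$ minimizer is $(1+o(1))\sqrt{2r}$ when the $\ell_1$ weights are small enough, where the threshold depends on $r$. For other positive weights, our bounds differ asymptotically by a factor of two. It also remains open whether the loss of order $r^{3/2}$ in the dimension is necessary for families that do not come from a free subspace, and where the least number of zeros lies between $r-1$ and $6r$.

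\begin{thebibliography}{99}

\bibitem{anderson1956}
T.~W. Anderson and H.~Rubin.
Statistical inference in factor analysis.
In \emph{Proc. Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~5, 1956.

\bibitem{bach2008}
F.~Bach, J.~Mairal, and J.~Ponce.
Convex sparse matrix factorizations.
arXiv:0812.1869, 2008.

\bibitem{bomze2015}
I.~M. Bomze, W.~Schachinger, and R.~Ullrich.
New lower bounds and asymptotics for the cp-rank.
\emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.

\bibitem{connelly1996}
R.~Connelly and W.~Whiteley.
Second-order rigidity and prestress stability for tensegrity frameworks.
\emph{SIAM J. Discrete Math.}, 9, 1996.

\bibitem{dil2016}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Generic minimizing behavior in semialgebraic optimization.
\emph{SIAM J. Optim.}, 26, 2016.

\bibitem{dyrholm2007}
M.~Dyrholm, C.~Christoforou, and L.~C. Parra.
Bilinear discriminant component analysis.
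\emph{J. Mach. Learn. Res.}, 8, 2007.

\bibitem{gribonval2010}
R.~Gribonval and K.~Schnass.
Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization.
\emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{jennrich2004}
R.~I. Jennrich.
Rotation to simple loadings using component loss functions: the orthogonal case.
\emph{Psychometrika}, 69, 2004.

\bibitem{krone2021}
R.~Krone and K.~Kubjas.
Uniqueness of nonnegative matrix factorizations by rigidity theory.
\emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.

\bibitem{shi2014}
J.~V. Shi, Y.~Xu, and R.~G. Baraniuk.
Sparse bilinear logistic regression.
arXiv:1404.4104, 2014.

\bibitem{spielman2012}
D.~A. Spielman, H.~Wang, and J.~Wright.
Exact recovery of sparsely-used dictionaries.
In \emph{Conference on Learning Theory}, 2012.

\bibitem{tibshirani2013}
R.~J. Tibshirani.
The lasso problem and uniqueness.
\emph{Electron. J. Stat.}, 7, 2013.

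\bibitem{zheng2021}
L.~Zheng, E.~Riccietti, and R.~Gribonval.
Identifiability in two-layer sparse matrix factorization.
arXiv:2110.01235, 2021.

\bibitem{zou2005}
H.~Zou and T.~Hastie.
Regularization and variable selection via the elastic net.
\emph{J. R. Stat. Soc. Ser. B}, 67, 2005.

\end{thebibliography}

\end{document}
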